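\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Necessary and sufficient conditions for uniform-over-dimension convergence of multi-sample location statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chowdhury, Dutta and Genton approximate a kernel-based multi-sample location statistic by a weighted sum of chi-square variables, uniformly over the dimension, under a condition on eigenvalues. We show that this condition is neither necessary nor sufficient, and we find the conditions that replace it. For a general kernel and arbitrary populations, we characterize convergence in distribution together with convergence of the second moment. For the spatial sign kernel under the null hypothesis, we delete the terms with repeated observations and prove that the approximation holds if and only if the squared, normalized inner product of two independent spatial ranks is uniformly integrable. This equivalence assumes nothing about moments, symmetry, smoothness or eigenvalues, and the number of groups may diverge. The same condition yields a test of asymptotically correct size. The proof rests on a dimension-free inequality between the multivariate Kendall's tau matrix and the spatial rank covariance matrix, valid for every distribution. Uniformly over all distributions with no atom heavier than $1/2$, the approximation holds for the original statistic exactly when $p=o(n)$, and for the modified one exactly when $p=o(n^2)$.
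\end{abstract}

\section{Introduction}
Tests for the equality of locations in $\R^p$ are usually calibrated by a limit in which $p$ is fixed, or by one in which $p$ grows with the sample size $n$ under restrictions on the covariance matrix (see, e.g., \cite{BS,CQ,ZGZC}). A single data set does not reveal which regime applies. Chowdhury, Dutta and Genton \cite{CDG} therefore studied convergence that is uniform over $p$. Their Theorem~10 states a uniform weighted chi-square approximation for a $K$-sample statistic built from an antisymmetric kernel, assuming that the normalized eigenvalues of a covariance matrix converge to a summable sequence. Their main example is the spatial sign kernel, which needs no moments of the data.

The closest later work is by Karmakar, Chowdhury, Dutta and Genton \cite{KCDG}. They take $K=2$ and delete the terms with repeated observations. They assume a factor model for the H\'ajek projection, a fourth moment bound on the remainder, and one of two eigenvalue conditions. Their critical values need a further condition on the covariance matrix. Eigenvalue conditions have been removed, under moment conditions, for sample means and degree-two $U$-statistics \cite{XZW,WX,HLDG}, and for sign statistics in elliptical models \cite{ZF,FW}. Error bounds for norms of vector-valued $U$-statistics and for degenerate $U$-statistics appear in \cite{CD} and \cite{LLSSX}. These results give sufficient conditions, and none covers spatial ranks of an arbitrary distribution in an arbitrary dimension.

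In this work we obtain conditions that are both necessary and sufficient. Theorem~\ref{thm:general} does so for the statistic of \cite{CDG}, with any kernel and any populations. Its conditions fail for the spatial sign kernel at spherical $t$ distributions, where Theorem~10 of \cite{CDG} does not hold as stated. The failure comes from the terms with repeated observations. Our main result, Theorem~\ref{thm:main}, shows that once they are deleted, a single uniform integrability condition decides whether the null approximation holds. It applies to all distributions, to unbalanced designs and to a growing number of groups.

The difficulty lies in the remainder of the H\'ajek projection. In high dimension the statistic fluctuates on a scale far below the size of the kernel, and the usual variance bound for the remainder can be useless even when the approximation is true. Instead of assuming the remainder to be small, we control it through a quadratic form attached to a triangle of observations.

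Section~\ref{sec:theory} contains the general theory and the inequalities for spatial ranks. Section~\ref{sec:tests} treats the location statistics. Section~\ref{sec:comp} examines the conditions in concrete models and gives the exact dimension thresholds. Section~\ref{sec:conc} concludes, and the proofs are in the Appendix.

\section{Main theoretical results}\label{sec:theory}
We write $\|\cdot\|_F$ for the Frobenius norm, $\dK$ for the Kolmogorov distance, $e_1,e_2,\dots$ for the standard basis, and $A\preceq B$ if $B-A$ is positive semidefinite. We often use that $0\preceq A\preceq B$ implies $\|A\|_F\le\|B\|_F\le\tr B$. Constants $c$ do not depend on $n$ or $p$.

\subsection{Definitions and theorems}
For a covariance matrix $\Sigma\ne0$ and $Z\sim N(0,\Sigma)$, put
\[
Q(\Sigma)=\frac{\|Z\|^2-\tr\Sigma}{\sqrt2\,\|\Sigma\|_F}.
\]
This is a standardized sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $\Sigma$. The following definition is that of \cite{CDG}, except that the approximating law may depend on $n$.

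\begin{definition}\label{def}
We write $T_{n,p}\Longrightarrow Q_{n,p}$ uniformly-over-$p$ if $\sup_p|\E f(T_{n,p})-\E f(Q_{n,p})|\to0$ as $n\to\infty$ for every bounded continuous $f$.
\end{definition}

\begin{lemma}\label{lem:equiv}
Let $Q_{n,p}=Q(\Sigma_{n,p})$. In Definition~\ref{def} it suffices to take smooth $f$ with compact support, and the convergence is equivalent to $\sup_p\dK(T_{n,p},Q_{n,p})\to0$. It is unaffected by adding to $T_{n,p}$ a term that tends to zero in probability uniformly in $p$.
\end{lemma}

We need an invariance principle and a converse to it. Part (a) below follows the Lindeberg replacement method, used for quadratic forms in \cite{Rotar,XZW,WX,HLDG}.

\begin{lemma}\label{lem:inv}
Let $X_1,\dots,X_n$ be independent centred random vectors with covariance matrices $\Sigma_i$, and let $\Sigma=\sum_i\Sigma_i\ne0$. Put $\Psi(x)=\min(x^2,|x|^3)$ and
\begin{gather*}
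u_{ij}=\frac{\ip{X_i}{X_j}}{\sqrt2\|\Sigma\|_F},\qquad U=\sum_{i\ne j}u_{ij},\qquad v_i^2=\sum_{j\ne i}\E[u_{ij}^2\mid X_i],\\
L=\sum_{i\ne j}\E\Psi(u_{ij})+\sum_i\E\Psi(v_i),\qquad d^2=\sum_i\|\Sigma_i\|_F^2\big/\|\Sigma\|_F^2,
\end{gather*}
so that $\E U^2=2\sum_{i\ne j}\E u_{ij}^2=1-d^2$.
\begin{enumerate}[label=(\alph*)]
\item For smooth $f$ with compact support, $|\E f(U)-\E f(Q(\Sigma))|\le c_f(L+d)$. If $u_{ij}=b_{ij}\xi_{ij}$ with constants $b_{ij}$, and $b^2=\max_i\sum_{j\ne i}b_{ij}^2$, then
$L\le c\sum_{i\ne j}b_{ij}^2\,\E[\xi_{ij}^2\min(1,b|\xi_{ij}|)]$.
\item If $\dK(U,Q(\Sigma))\to0$ and $t\to\infty$ along a sequence of such arrays, then
$\sum_{i\ne j}\E[u_{ij}^2\I(|u_{ij}|>t)]\to0$.
\end{enumerate}
\end{lemma}

The next theorem is the exact form of Lemma~9 of \cite{CDG}.

\begin{theorem}\label{thm:mean}
For each $p$, let $Z_{p,1},Z_{p,2},\dots$ be i.i.d.\ centred random vectors with covariance matrix $\Sigma_p\ne0$, and let $\bar Z_p$ be the mean of the first $n$. Put $D_p=(\|Z_{p,1}\|^2-\tr\Sigma_p)/\|\Sigma_p\|_F$. Then
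\[
\frac{n\|\bar Z_p\|^2-\tr\Sigma_p}{\sqrt2\|\Sigma_p\|_F}\Longrightarrow Q(\Sigma_p)\quad\text{uniformly-over-}p
\]
if and only if both of the following hold:
\begin{enumerate}[label=(A\arabic*)]
\item the family $\{\ip{Z_{p,1}}{Z_{p,2}}^2/\|\Sigma_p\|_F^2\}_p$ is uniformly integrable;
\item $\sup_p\{t\,\P(|D_p|>t)+|\E[D_p\I(|D_p|>t)]|\}\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{Inequalities for spatial ranks}\label{sec:ranks}
Let $s(x,y)=(x-y)/\|x-y\|$, with $s(x,x)=0$. Let $\nu$ be any probability measure on $\R^p$ other than a point mass, and let $X,Y$ be independent with law $\nu$. The spatial rank of $x$ is $r(x)=\E s(x,Y)$. Abbreviating $s=s(X,Y)$, put
\[
C=\E[r(X)r(X)^\top],\qquad \sigma=\|C\|_F,\qquad \Gamma=\E[ss^\top].
\]
Thus $C$ is the spatial rank covariance matrix and $\Gamma$ is the multivariate Kendall's tau matrix \cite{VKO}. The first governs the H\'ajek projection and the second bounds its remainder.

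\begin{lemma}\label{lem:geo}
\begin{enumerate}[label=(\alph*)]
\item If $A_t=\{x:\|r(x)\|\le t\}$ has at least two points, then $\nu(A_t)\le2t$.
\item We have $\sigma>0$. For a Borel set $B$ and $r_B(x)=\E[s(x,Y)\I_B(Y)]$, we have $\E[\I_B(X)r_B(X)r_B(X)^\top]\preceq C$.
\end{enumerate}
\end{lemma}

The ratio $\|\Gamma\|_F/\sigma$ can be arbitrarily large (Example~\ref{ex}). It becomes bounded once pairs of central points are downweighted.

\begin{theorem}\label{thm:geo}
Let $\omega=\max(\|r(X)\|,\|r(Y)\|)$ and $N(t)=\E[\omega\,ss^\top\I(\omega\le t)]$. Then
\begin{equation}\label{eq:global}
\|N(1)\|_F=\big\|\E[\omega\,ss^\top]\big\|_F\le20\,\sigma .
\end{equation}
Let $\varepsilon(t)^2$ be the supremum of $\E[\ip{r(X)}{r(Y)}^2\I_E]/\sigma^2$ over events $E$ with $\P(E)\le t$. For $0<t<1$,
\begin{equation}\label{eq:local}
\|N(t)\|_F\le\sigma\Big\{20\,\varepsilon(4t)+\frac{960}{\log(1/t)}\Big\}.
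\end{equation}
\end{theorem}

\section{Multi-sample location tests}\label{sec:tests}
Consider $K\ge2$ independent samples $Y_{k,1},\dots,Y_{k,n_k}$ from laws $\nu_{p,k}$ on $\R^p$, with $n=\sum_kn_k$. We often drop the index $p$. The null hypothesis is
\[
\mathrm H_0:\ \nu_{p,1}=\dots=\nu_{p,K}=\nu_p .
\]
The shift model of \cite{CDG} is a special case of this setting. Let $h=h_p$ be a measurable $\R^p$-valued kernel with $h(x,y)=-h(y,x)$. Let $Y_k,Y_k'\sim\nu_{p,k}$ all be independent, and assume $\E\|h(Y_k,Y_l)\|^2<\infty$. The statistic of \cite{CDG} is
\[
S_{n,p}=\sum_{k=1}^Kn_k\|\bar R_k\|^2,\qquad \bar R_k=\frac1{nn_k}\sum_{i=1}^{n_k}\sum_{l=1}^K\sum_{j=1}^{n_l}h(Y_{k,i},Y_{l,j}).
\]
A \emph{design sequence} specifies $K$ and $n_1,\dots,n_K$, not depending on $p$, for infinitely many $n$. It is \emph{balanced} if $K$ is fixed and $\min_kn_k/n$ is bounded away from zero.

For $k\ne l$, put $r_{kl}(x)=\E h(x,Y_l)-\E h(Y_k,Y_l)$, and define $g_{kl}$ by the Hoeffding decomposition
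\[
h(x,y)-\E h(Y_k,Y_l)=r_{kl}(x)-r_{lk}(y)+g_{kl}(x,y).
\]
Assume that $\sigma_p=\max_{k\ne l}\|\Cov r_{kl}(Y_k)\|_F$ is positive. For a vector $\lambda$ of $K$ positive proportions, put $c_{kl}=\sqrt{\lambda_k}\lambda_le_k-\sqrt{\lambda_l}\lambda_ke_l\in\R^K$ and
\begin{gather*}
\phi_k=\sum_{l\ne k}c_{kl}\otimes r_{kl},\qquad \psi_{kl}=c_{kl}\otimes g_{kl},\qquad \Sigma_p=\sum_k\lambda_k^{-1}\Cov\phi_k(Y_k),\\
a_p=\sum_k\lambda_k^{-1}\Big\{\|\phi_k(Y_k)\|^2+2\sum_{l\ne k}\ip{\phi_k(Y_k)}{\psi_{kl}(Y_k,Y_l)}\Big\}-\tr\Sigma_p .
\end{gather*}
As in \cite{CDG}, $\Sigma_p$ is the covariance matrix of the H\'ajek projection of $(\sqrt{n_k}\bar R_k)_k$. The centred variable $a_p$ collects terms in which an observation is repeated. Taking $\lambda_k=n_k/n$, let
\[
T_{n,p}=\frac{\sum_kn_k\|\bar R_k-\E\bar R_k\|^2-\tr\Sigma_p}{\sqrt2\|\Sigma_p\|_F}.
\]
Each condition below is required for every fixed $\lambda$ and all $k,l$, with $g_{kl}=g_{kl}(Y_k,Y_l)$ and $k\neq l$ wherever $g_{kl}$ appears.
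\begin{enumerate}[label=(B\arabic*)]
\item $\{\ip{\phi_k(Y_k)}{\phi_l(Y_l')}^2/\sigma_p^2\}_p$ is uniformly integrable.
\item $\{a_p/\sigma_p\}_p$ is uniformly integrable, and $\sup_p\E\|g_{kl}\|^2/\sigma_p<\infty$.
\item $\sup_p(\E a_p^2+\E\|g_{kl}\|^4)/\sigma_p^2<\infty$.
\end{enumerate}

\begin{theorem}\label{thm:general}
Fix $K$, and let the populations be arbitrary.
\begin{enumerate}[label=(\alph*)]
\item Assume (B2). Then $T_{n,p}\Longrightarrow Q(\Sigma_p)$ uniformly-over-$p$ for every balanced design sequence if and only if (B1) holds.
\item Both $T_{n,p}\Longrightarrow Q(\Sigma_p)$ uniformly-over-$p$ and $\sup_p|\E T_{n,p}^2-1|\to0$ hold for every balanced design sequence if and only if (B1) and (B3) hold.
\end{enumerate}
\end{theorem}

The normalized eigenvalues need not converge. For example, Gaussian populations and $h(x,y)=x-y$ satisfy (B1) and (B3) for all covariance matrices. Conditions (B1) and (B2) also hold whenever the variables $\|h(Y_k,Y_l)-\E h(Y_k,Y_l)\|^2/\sigma_p$ are uniformly integrable. In that case $\tr\Sigma_p/\sigma_p$ is bounded, so the centring may be dropped on both sides, as it is in \cite{CDG}.

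Under $\mathrm H_0$ we have $r_{kl}=r$ and $g_{kl}=g$ for all $k\neq l$. Put $C_p=\Cov r(Y_1)$ and $\Gamma_p=\E[h(Y_1,Y_2)h(Y_1,Y_2)^\top]$, so that $\sigma_p=\|C_p\|_F$. With $\sqrt\lambda=(\sqrt{\lambda_k})_k$, the identity $\sum_{l\ne k}c_{kl}=\sqrt{\lambda_k}(e_k-\sqrt{\lambda_k}\sqrt\lambda)$ gives $\Sigma_p=(I_K-\sqrt\lambda\sqrt\lambda^\top)\otimes C_p$ and
\begin{equation}\label{eq:anull}
a_p=\sum_k(1-\lambda_k)\{\|r(Y_k)\|^2-\tr C_p\}+2\sum_{k\ne l}\lambda_l\ip{r(Y_k)}{g(Y_k,Y_l)}.
\end{equation}
Condition (B1) reduces to
\begin{enumerate}[label=(U)]
\item $\{\xi_p^2\}_p$ is uniformly integrable, where $\xi_p=\ip{r(Y_1)}{r(Y_2)}/\sigma_p$.
\end{enumerate}
Note that $\E\xi_p^2=1$. Section~\ref{sec:comp} shows that (U) is mild for the spatial sign kernel and that (B2) is not. We now remove the need for (B2).

Relabel the pooled sample as $Y_1,\dots,Y_n$, with $n\ge4$, and write $h_{il}=h(Y_i,Y_l)$ and $r_i=r(Y_i)$. Let $\Pi_{ij}=1/n_k-1/n$ if $i$ and $j$ both lie in group $k$, and $\Pi_{ij}=-1/n$ otherwise. Then $\Pi$ is an orthogonal projection of rank $K-1$ with zero row sums, and $S_{n,p}=n^{-2}\sum_{i,j,l,m}\Pi_{ij}\ip{h_{il}}{h_{jm}}$. Keeping only distinct indices leads to
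\[
S^\circ_{n,p}=\sum_{i\ne j}\Pi_{ij}\hat\kappa_{ij},\qquad
\hat\kappa_{ij}=\frac1{(n-2)(n-3)}\sum_{\substack{l\ne m\\ l,m\notin\{i,j\}}}\ip{h_{il}}{h_{jm}},\qquad
T^\circ_{n,p}=\frac{S^\circ_{n,p}}{\sqrt{2(K-1)}\,\sigma_p}.
\]
For $K=2$, $S^\circ_{n,p}$ is the statistic of \cite{KCDG} multiplied by $n^2/\{(n-2)(n-3)\}$. Its two-sample spatial sign version goes back to \cite{CC}. The next lemma bounds the error of the H\'ajek projection.

\begin{lemma}\label{lem:proj}
Under $\mathrm H_0$, let
\[
\mathcal R^2=\frac1{K-1}\Big(S^\circ_{n,p}-\sum_{i\ne j}\Pi_{ij}\ip{r_i}{r_j}\Big)^2+\frac1{n^2}\sum_{i\ne j}\big(\hat\kappa_{ij}-\ip{r_i}{r_j}\big)^2 .
\]
For every square-integrable antisymmetric kernel and every design,
$\E\mathcal R^2\le c\,(\|C_p\|_F\|\Gamma_p\|_F/n+\|\Gamma_p\|_F^2/n^2)$, with an absolute constant $c$.
\end{lemma}

Call a design sequence \emph{admissible} if $K^{-1}\sum_kn_k^{-1}\to0$. This holds whenever $\min_kn_k\to\infty$, however $K$ and the proportions behave.

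\begin{theorem}\label{thm:main}
Assume $\mathrm H_0$ and one of the following:
\begin{enumerate}[label=(\Roman*)]
\item $h_p$ is the spatial sign kernel, and no $\nu_p$ is a point mass;
\item $\sup_p\|\Gamma_p\|_F/\sigma_p<\infty$, which is automatic for $h_p(x,y)=x-y$.
\end{enumerate}
Then the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item condition (U) holds;
\item $T^\circ_{n,p}\Longrightarrow Q(I_{K-1}\otimes C_p)$ uniformly-over-$p$ for every admissible design sequence;
\item this convergence holds for at least one admissible design sequence.
\end{enumerate}
\end{theorem}

To obtain critical values, we estimate the spectrum from a Gram matrix with its diagonal deleted, a device studied for a fixed kernel in \cite{KG}. Let $\hat\gamma_1,\dots,\hat\gamma_n$ be the eigenvalues of $\hat M=(\hat\kappa_{ij}/n)$, where $\hat\kappa_{ii}=0$. Let $W_1,\dots,W_n$ be independent $\chi^2_{K-1}$ variables, independent of the data. Let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of $\sum_j\hat\gamma_j(W_j-K+1)$ given the data.

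\begin{theorem}\label{thm:size}
In the setting of Theorem~\ref{thm:main}, assume (U). For every admissible design sequence and every $0<\alpha<1$,
\[
\sup_p\big|\P(S^\circ_{n,p}>\hat c_\alpha)-\alpha\big|\to0 .
\]
\end{theorem}

Under $\mathrm H_0$ and for antisymmetric kernels, conditions (C2) and (C3) of \cite{KCDG} imply (II) and (U), respectively. Their conditions (C4)--(C7) are not needed here. For the spatial sign kernel, (C2) is not needed either.

\section{Comparison of conditions}\label{sec:comp}
In this section $\mathrm H_0$ holds and $h$ is the spatial sign kernel.

\subsection{Scale mixtures}
\begin{proposition}\label{prop}
\begin{enumerate}[label=(\alph*)]
\item Let $\nu_p$ be the law of $\mu+\varrho V$. Here $\mu\in\R^p$, $V$ is centred with covariance matrix $\Omega\ne0$, and $\varrho>0$ is any random variable independent of $V$; all may depend on $p$. Suppose that, for some $\kappa\ge2$ not depending on $p$,
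\begin{equation}\label{eq:quad}
\Var(V^\top BV)\le\kappa\tr(B\Omega B\Omega)\quad\text{for all }B\succeq0 .
\end{equation}
Then (U) holds.
\item Let $\nu_p$ be the multivariate $t$ distribution with fixed degrees of freedom and identity scale matrix. For each fixed design, $|T_{n,p}|\to\infty$ in probability as $p\to\infty$. The hypotheses of Theorem~10 of \cite{CDG} hold, and its conclusion fails.
\end{enumerate}
\end{proposition}

Condition \eqref{eq:quad} holds for linear images of a uniform vector on a sphere, and of a vector with independent standardized coordinates and bounded fourth moments. Theorems~\ref{thm:main} and~\ref{thm:size} therefore cover all elliptical laws with no atom at the centre, and all scale mixtures of such independent component models. This includes the laws in part (b). For these, $\E\|g\|^2=1-2\tr C_p$ has a positive limit while $\sigma_p\to0$ (see the proof), so both (B2) and condition (C2) of \cite{KCDG} fail.

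\subsection{Arbitrary distributions}
Condition (U) is not automatic, and it does not imply (II).

\begin{example}\label{ex}
For $p\ge3$, let $\delta=p^{-1/5}$ and $0<\ell\le1$. Let $\nu_p$ put mass $\delta/2$ at each of $\pm\ell e_p$ and spread the rest uniformly over the unit sphere of $e_p^\perp$. By symmetry, $r(x)=\gamma x$ on this sphere with $\gamma\asymp1$. Also $r(\pm\ell e_p)=\pm me_p$, where $m=\delta/2+(1-\delta)\ell/\sqrt{1+\ell^2}$. Hence
\[
\sigma_p^2=(1-\delta)^2\gamma^4/(p-1)+\delta^2m^4 .
\]
If $\ell=1$, the last term dominates. It comes from an event of probability $\delta^2$, so (U) fails. If $\ell=\delta$, that term is negligible and the remaining part of $\xi_p$ has bounded fourth moment, so (U) holds. Yet $\|\Gamma_p\|_F/\sigma_p\ge\delta^2/(2\sigma_p)\to\infty$.
\end{example}

Without (U), the dimension must be restricted. Let $\mathcal M_p$ be the set of all laws on $\R^p$ with no atom of mass greater than $1/2$.

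\begin{theorem}\label{thm:threshold}
Fix a balanced design sequence, let $p=p_n$, and write $Q=Q(I_{K-1}\otimes C_p)$.
\begin{enumerate}[label=(\alph*)]
\item $\sup_{\nu_p\in\mathcal M_p}\dK(T_{n,p},Q)\to0$ if and only if $p_n=o(n)$.
\item $\sup_{\nu_p\in\mathcal M_p}\dK(T^\circ_{n,p},Q)\to0$ if and only if $p_n=o(n^2)$.
\end{enumerate}
\end{theorem}

\section{Concluding remarks}\label{sec:conc}
Uniform-over-dimension convergence of these statistics is decided by uniform integrability and by the terms with repeated observations, and not by the shape of the spectrum. For spatial ranks with those terms deleted, (U) is the exact condition.

Some questions remain. For a general kernel, we have characterized convergence in distribution alone only under (B2); the unconditional characterization includes the second moment. Theorems~\ref{thm:main} and~\ref{thm:size} concern the null hypothesis, and we have not studied power or optimal rates. A version of Theorem~\ref{thm:geo} for two different populations would be a first step towards removing (B2) under alternatives.

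\appendix
\section*{Appendix: Proofs of mathematical results}
A function of several independent variables is \emph{canonical} if integrating out any one of them gives zero. Canonical functions of different sets of variables are orthogonal. So if $f_J$ is canonical in the observations listed in $J$, and $J$ runs over $q$-tuples of distinct indices, then
\begin{equation}\label{eq:orth}
\E\Big(\sum_Jf_J\Big)^2\le q!\sum_J\E f_J^2 .
\end{equation}
For $u=u(X,Y)$ with $X,Y$ independent, let $\pi u=u-\E[u\mid X]-\E[u\mid Y]+\E u$. The map $\pi$ has norm at most $1$ in $L^2$ and at most $4$ in $L^1$.

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
Each $Q(\Sigma)$ has mean $0$, variance $1$ and fourth moment at most $15$. The Carbery--Wright inequality \cite[Theorem~8]{CW} states that a nonzero quadratic polynomial $q$ of a Gaussian vector satisfies $\P(|q|\le\epsilon(\E q^2)^{1/2})\le c\sqrt\epsilon$. Hence $\sup_x\P(|Q(\Sigma)-x|\le\epsilon)\le c\sqrt\epsilon$. Any sequence of such variables is thus tight, and each limit law is continuous with mean $0$ and variance $1$.

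By P\'olya's theorem and a subsequence argument, each of the three modes of convergence is equivalent to the following statement: whenever $n_j\to\infty$ and $Q_{n_j,p_j}$ converges in law, $T_{n_j,p_j}$ has the same limit. The last claim follows from Slutsky's theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
(a) The convex function $\Phi(y)=\int_0^y\min(1,\sqrt t)\,dt$ satisfies $\frac23\Psi(x)\le\Phi(x^2)\le\Psi(x)$. Also $\Psi(tx)\le\max(t^2,|t|^3)\Psi(x)$. So if $\zeta^*$ is centred normal with variance $\E\zeta^2$, Jensen's inequality gives
\begin{equation}\label{eq:gauss}
\E\Psi(\zeta^*)\le c\,\Psi\big((\E\zeta^2)^{1/2}\big)\le c\,\E\Psi(\zeta).
\end{equation}
For independent centred $\zeta_j$ with total variance $v^2$, we also have
\begin{equation}\label{eq:ros}
\E\Psi\Big(\sum_j\zeta_j\Big)\le c\Big\{\Psi(v)+\sum_j\E\Psi(\zeta_j)\Big\}.
\end{equation}
This is trivial for $v\ge1$. For $v<1$, split each $\zeta_j$ at $|\zeta_j|=1$ and centre both parts. Then use $\Psi(x+y)\le8(|x|^3+y^2)$, Rosenthal's third moment inequality for the bounded parts, and the variance for the others.

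Replace the $X_i$ one at a time by independent $X_i^*\sim N(0,\Sigma_i)$. At step $i$, the statistic is a term free of $X_i$ plus $2\Lambda_i$, where $\Lambda_i=\sum_{j\ne i}\ip{X_i}{\tilde X_j}/(\sqrt2\|\Sigma\|_F)$ and $\tilde X_j\in\{X_j,X_j^*\}$. Given the $\tilde X_j$, the replacement turns $\Lambda_i$ into a normal variable with the same first two moments. By Taylor's formula and \eqref{eq:gauss}, it changes $\E f$ by at most $c_f\E\Psi(\Lambda_i)$. Applying \eqref{eq:ros} and \eqref{eq:gauss} given $X_i$ yields
\[
\E\Psi(\Lambda_i)\le c\Big\{\E\Psi(v_i)+\sum_{j\ne i}\E\Psi(u_{ij})\Big\}.
\]
The total change is therefore at most $c_fL$. The final statistic differs from a copy of $Q(\Sigma)$ by $\sum_i(\|X_i^*\|^2-\tr\Sigma_i)/(\sqrt2\|\Sigma\|_F)$, which has variance $d^2$. This proves the first bound.

For the second, convexity and $\Phi(0)=0$ give $\E\Phi(v_i^2)\le\sum_j(b_{ij}/b)^2\E\Psi(b\xi_{ij})$. Also $\Psi(u_{ij})\le(b_{ij}/b)^2\Psi(b\xi_{ij})$. Sum these bounds.

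(b) Let $U'=\sum_{i\ne j}\pi\{u_{ij}\I(|u_{ij}|\le t)\}$. Since $\pi u_{ij}=u_{ij}$, we have $\E|U-U'|\le4\sum_{i\neq j}\E u_{ij}^2/t\le2/t$. Every limit law of $U'$ therefore has second moment $1$, and Fatou's lemma gives $\liminf\E U'^2\ge1$. On the other hand, $\E U'^2\le1-2\sum_{i\ne j}\E[u_{ij}^2\I(|u_{ij}|>t)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
The statistic equals $U+\bar D/\sqrt2$, where $U$ is formed from $X_i=Z_{p,i}/\sqrt n$ and $\bar D$ is the mean of $n$ copies of $D_p$. Here $d^2=1/n$. Lemma~\ref{lem:inv}(a) with $b_{ij}=1/n$, and Lemma~\ref{lem:inv}(b) with $t=n$ along arbitrary sequences $p_n$, show that $U\Longrightarrow Q(\Sigma_p)$ uniformly-over-$p$ if and only if (A1) holds.

By the degenerate convergence criterion \cite{GK}, $\bar D\to0$ in probability along $p=p_n$ if and only if
\[
n\P(|D_p|>\epsilon n)\to0\ \text{ for all }\epsilon>0,\quad \E[D_p\I(|D_p|\le n)]\to0,\quad n^{-1}\Var\{D_p\I(|D_p|\le n)\}\to0 .
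\]
The last quantity is at most $2n^{-1}\int_0^nt\P(|D_p|>t)\,dt$, and $\E D_p=0$. So these limits hold along every sequence $p_n$ if and only if (A2) holds. This proves sufficiency.

For necessity, it now suffices to show that convergence of the statistic forces $\bar D\to0$ along every sequence $p_n$. Fix $m$ and split the sample into $m$ blocks whose sizes differ by at most one. Any subsequence has a further one along which, in each block, the statistic and $U$ converge jointly in law. Both limits are centred with variance at most $1$: the first by assumption, the second because $\E U=0$ and $\E U^2\le1$. The block means of $D_p$ thus converge to independent centred variables of variance at most $8$. Hence $\limsup\P(|\bar D|\ge\epsilon)\le8/(m\epsilon^2)$, and $m$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
For points $x\ne y$ and $z$, write $\ell=\|x-y\|$, $a=\|y-z\|$ and $b=\|z-x\|$.

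(a) Put $\alpha_x=\ip{s(x,z)}{s(x,y)}$ and $\alpha_y=\ip{s(y,z)}{s(y,x)}$. Since $s(\cdot,z)$ is a subgradient of $\|\cdot-z\|$,
\[
\alpha_x+\alpha_y=\ip{s(x,z)-s(y,z)}{s(x,y)}\ge0 .
\]
If $a,b\le\ell$, then $\alpha_x,\alpha_y\ge0$ and $b\alpha_x+a\alpha_y=\ell$, so $\alpha_x+\alpha_y\ge1$. Let $B\subset A_t$ be compact with at least two points, and let $x,y$ attain its diameter. Integrating over $z$ gives $\nu(B)\le\ip{r(x)-r(y)}{s(x,y)}\le2t$. Inner regularity proves (a).

(b) Fix $v\in\R^p$, put $f_{xy}=\ip v{s(x,y)}$, and define the symmetric function
\[
\Theta(x,y,z)=f_{xy}f_{xz}+f_{yx}f_{yz}+f_{zx}f_{zy}.
\]
If $x=y$, then $\Theta=f_{zx}^2\ge0$. For $x\ne y$ we claim that
\begin{equation}\label{eq:triangle}
\Theta(x,y,z)\ge\frac{\ell}{a+b}\,f_{xy}^2 .
\end{equation}
If $z\in\{x,y\}$, both sides equal $f_{xy}^2$. Otherwise put $\alpha=f_{yz}+f_{xy}$ and $\beta=f_{zx}+f_{xy}$, so that $\Theta=f_{xy}^2-\alpha\beta$. The edges of a triangle sum to zero, so $af_{yz}+bf_{zx}+\ell f_{xy}=0$. Hence $a\alpha+b\beta=(a+b-\ell)f_{xy}$. Since $0\le a+b-\ell\le2\min(a,b)$,
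\[
\alpha\beta\le\frac{(a\alpha+b\beta)^2}{4ab}\le\frac{a+b-\ell}{2\max(a,b)}f_{xy}^2\le\frac{a+b-\ell}{a+b}f_{xy}^2 .
\]
This proves \eqref{eq:triangle}.

For independent $X,Y,Z\sim\nu$ and $\Theta=\Theta(X,Y,Z)$,
\begin{equation}\label{eq:BBB}
\E[\Theta\,\I(X,Y,Z\in B)]=3\,\E[\I_B(X)\ip v{r_B(X)}^2].
\end{equation}
As $\Theta\ge0$, this is at most $\E\Theta=3v^\top Cv$. Finally, \eqref{eq:triangle} gives $\E\Theta>0$ for some $v$, because $\P(X\ne Y)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
We keep the notation of the last proof. For $x\neq y$ let
\[
w(x,y)=\E\frac{\|x-y\|}{\|x-Z\|+\|y-Z\|},
\]
let $w(x,x)=0$, and write $w=w(X,Y)$. Put $\Gamma(u)=\E[ss^\top\I(\omega>u)]$ and
\[
e(u)=\big\|\E[\I_{A_u}(X)r(X)r(X)^\top]\big\|_F=\big\{\E[\ip{r(X)}{r(Y)}^2\I(\omega\le u)]\big\}^{1/2}.
\]

\emph{Step 1: a local form of \eqref{eq:triangle}.} For a Borel set $B$, put $F_1=\ip v{r_B(X)}$ and $F_2=\ip v{r_{B^c}(X)}$. Then
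\[
0\le\E[\Theta\,\I(X,Y\in B,\ Z\notin B)]=2\E[\I_B(X)F_1F_2]+\E[\I_{B^c}(X)F_1^2].
\]
Add three times this quantity to \eqref{eq:BBB} and use \eqref{eq:triangle}. This gives
\begin{align}
\E[wf_{XY}^2\I(X,Y\in B)]&\le3\E[\I_B(X)(F_1^2+2F_1F_2)]+3\E[\I_{B^c}(X)F_1^2]\notag\\
&\le3\E[\I_B(X)\ip v{r(X)}^2]+3\nu(B)\,\E[f_{XY}^2\I(X\notin B,\ Y\in B)].\label{eq:cacc}
\end{align}
The last step uses $F_1+F_2=\ip v{r(X)}$ and the Cauchy--Schwarz inequality.

\emph{Step 2: short pairs.} Let $E_0=\{X\ne Y,\ 4w<\omega\}$. The Dunkl--Williams inequality \cite{DW} states that $\|s(x,z)-s(y,z)\|\le2\ell/(a+b)$ in a Euclidean space; it is trivial if $z\in\{x,y\}$. Thus $\|r(X)-r(Y)\|\le2w$, and on $E_0$,
\[
\ip{r(X)}{r(Y)}\ge\omega^2-2w\omega\ge\omega^2/2 .
\]
Lemma~\ref{lem:geo}(a) gives $\P(X\ne Y,\ \omega\le\rho)\le4\rho^2$ for every $\rho>0$. Splitting at $\omega=\rho$, and using $\omega\le\omega^4/\rho^3$ above that level, we get
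\begin{equation}\label{eq:short}
\E[\omega\,\I_{E_0}\I(\omega\le u)]\le\inf_{\rho>0}\{4\rho^3+4\rho^{-3}e(u)^2\}=8e(u).
\end{equation}

\emph{Step 3: proof of \eqref{eq:global}.} Suppose that $A_u$ has at least two points. Outside $E_0$ we have $s=0$ or $\omega\le4w$. So \eqref{eq:cacc} with $B=A_u$, together with $\nu(A_u)\le2u$, gives
\begin{equation}\label{eq:scale}
N(u)\preceq G(u)+24u\,\Gamma(u),
\end{equation}
where $G(u)=12\E[\I_{A_u}(X)r(X)r(X)^\top]+\E[\omega\,ss^\top\I_{E_0}\I(\omega\le u)]$. The matrix $G(u)$ increases with $u$, and $\|G(u)\|_F\le20e(u)$ by \eqref{eq:short}. At $u=1$ we have $A_1=\R^p$, $\Gamma(1)=0$ and $e(1)=\sigma$. This proves \eqref{eq:global}.

\emph{Step 4: proof of \eqref{eq:local}.} If $A_t$ has at most one point, then $N(t)=0$. Otherwise we average over scales, in the spirit of the hole-filling argument of \cite{Widman}. For $t\le u\le\sqrt t$, \eqref{eq:scale} gives $N(t)\preceq G(\sqrt t)+24u\Gamma(u)$. Integrate against $du/u$ and use $\int_0^1\Gamma(u)\,du=N(1)$ to get
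\[
N(t)\preceq G(\sqrt t)+48N(1)/\log(1/t).
\]
Since $\P(\omega\le\sqrt t)\le4t$, we have $e(\sqrt t)\le\sigma\varepsilon(4t)$. Now apply \eqref{eq:global}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Dependence on $\lambda$.} On compact sets of positive proportions, $\|\Sigma_p\|_F\asymp\sigma_p$. The upper bound follows from $\Cov\phi_k\preceq K\sum_{l\neq k}c_{kl}c_{kl}^\top\otimes\Cov r_{kl}$. The lower bound holds because the $l$th diagonal block of $\Cov\phi_k$ is $\lambda_l\lambda_k^2\Cov r_{kl}$ for $l\ne k$.

Each of $a_p$ and $\ip{\phi_k(Y_k)}{\phi_l(Y_l')}$ has the form $\ip{\beta(\lambda)}{V_p}$. Here $V_p$ is a random vector of fixed dimension not depending on $\lambda$, and $\beta$ is continuous and does not depend on $p$. Finitely many rational $\lambda$ give a basis of the span of the range of $\beta$, and the coordinates of $\beta(\lambda)$ in that basis are continuous. So if one of (B1)--(B3) holds for all rational $\lambda$, it holds uniformly on compact sets of $\lambda$.

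\emph{Decomposition.} Terms within a group cancel by antisymmetry. Hence $(\sqrt{n_k}(\bar R_k-\E\bar R_k))_k=H+G$, where
\[
H=\sum_{k,i}X_{k,i},\qquad X_{k,i}=\frac{\sqrt n}{n_k}\phi_k(Y_{k,i}),\qquad G=\sum_{k<l}\frac{\sqrt n}{n_kn_l}\sum_{i,j}\psi_{kl}(Y_{k,i},Y_{l,j}).
\]
Form $U$ from the $X_{k,i}$ as in Lemma~\ref{lem:inv}. Let $\bar a$ be the average of $a_p$ over all choices of one observation from each group. Let $J$ be the sum of the terms of $\ip HG$ that involve three distinct observations. Expanding $\|H+G\|^2$ gives
\begin{equation}\label{eq:decomp}
T_{n,p}=U+\frac{\bar a+2J+\|G\|^2}{\sqrt2\|\Sigma_p\|_F}.
\end{equation}
For balanced designs, orthogonality and \eqref{eq:orth} give
\begin{equation}\label{eq:mom}
\E\|G\|^2\asymp n^{-1}\max_{k\ne l}\E\|g_{kl}\|^2,\qquad \E J^2\le6\tr(\Sigma_p\Cov G)\le c\sigma_p\E\|G\|^2,\qquad \E\bar a^2\le c\,\E a_p^2/n .
\end{equation}
For i.i.d.\ centred vectors, $\E\|\sum_{i\le m}V_i\|^4\le3m^2\E\|V_1\|^4$. Applying this twice, conditionally, gives
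\begin{equation}\label{eq:four}
\E\|G\|^4\le cn^{-2}\max_{k\ne l}\E\|g_{kl}\|^4 .
\end{equation}

\emph{Part (a).} Under (B2), truncating $a_p/\sigma_p$ and applying the last bound of \eqref{eq:mom} to the centred truncated variable shows that $\sup_p\E|\bar a|/\sigma_p\to0$. So $\sup_p\E|T_{n,p}-U|\to0$ by \eqref{eq:mom}. For two observations from groups $k$ and $l$, the variable $nu_{ij}$ is distributed as $\ip{\phi_k(Y_k)}{\phi_l(Y'_l)}/(\sqrt2\lambda_k\lambda_l\|\Sigma_p\|_F)$. There are of order $n^2$ such pairs, and $d^2\le c/n$. Lemma~\ref{lem:inv}(a) with $b_{ij}=1/n$ shows that (B1) is sufficient. Lemma~\ref{lem:inv}(b) with $t=n$, along the designs $n_k=n\lambda_k$ for rational $\lambda$, shows that it is necessary.

\emph{Part (b), sufficiency.} Condition (B3) implies (B2). By \eqref{eq:mom} and \eqref{eq:four}, it also gives $\sup_p\E(T_{n,p}-U)^2\to0$. Now use (a) and $\E U^2=1-d^2$.

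\emph{Part (b), necessity.} By (a), it is enough to prove (B3). Fix a rational $\lambda$ and take $n_k=n\lambda_k$. Call a family of random variables \emph{bounded} if its $L^2$ norm is $O(\sigma_p)$ uniformly in $p$. For each large $n$, the variable $V=\|H+G\|^2-\tr\Sigma_p$ is bounded, and so are its conditional expectations. Since $\E V=\E\|G\|^2$, we get $\E\|g_{kl}\|^2=O(\sigma_p)$.

Write $\psi_{kl}=\psi_{kl}(Y_{k,1},Y_{l,1})$. Conditioning in \eqref{eq:decomp} term by term gives
\begin{align*}
\E[V\mid Y_{k,1}]-\E V&=\frac{V_1}n+\frac1{n^2}\sum_{l\ne k}\frac{\E[\|\psi_{kl}\|^2\mid Y_{k,1}]-\E\|\psi_{kl}\|^2}{\lambda_k^2\lambda_l},\\
\pi\,\E[V\mid Y_{k,1},Y_{l,1}]&=\frac{V_2}n+\frac{V_3}{n^2}+\frac{\pi(\|\psi_{kl}\|^2)}{n^3\lambda_k^2\lambda_l^2},
\end{align*}
where $V_1,V_2,V_3$ do not depend on $n$. Here $V_1$ comes from $\bar a$, and $V_2$ from $U$. The variable $V_3$ comes from $\bar a$ and from the terms of $\|G\|^2$ whose two pairs share exactly one observation.

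Using three large values of $n$ and solving the resulting Vandermonde systems, we see that each coefficient of a power of $1/n$ is bounded. The variables $\E[\|\psi_{kl}\|^2\mid Y_{k,1}]$ are nonnegative with means $O(\sigma_p)$, so the first identity shows that each is bounded. The second shows that $\pi(\|\psi_{kl}\|^2)$ is bounded. Hence $\|\psi_{kl}\|^2$ is bounded, that is, $\E\|g_{kl}\|^4=O(\sigma_p^2)$.

By \eqref{eq:decomp}--\eqref{eq:four}, $\bar a$ is now bounded for one fixed large $n$. Any two terms of $\bar a$ have nonnegative covariance, so $\E a_p^2\le n_1\cdots n_K\,\E\bar a^2=O(\sigma_p^2)$. (That $a_p$ is square integrable follows because each of its Hoeffding components is a multiple of one of $\bar a$.)
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Write $h_{il}=r_i-r_l+g_{il}$ and $\Gamma_g=\E[g_{12}g_{12}^\top]$, so that $\Gamma_p=2C_p+\Gamma_g$. Put $n_*=(n-2)(n-3)$. For distinct indices, $\ip{h_{il}}{h_{jm}}$ expands into nine canonical terms. Sum each over the indices absent from it, using the zero row sums of $\Pi$. Up to the symmetry $(i,l)\leftrightarrow(j,m)$, the coefficients in $S^\circ_{n,p}$ are
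\[
\begin{array}{ll@{\qquad}ll}
\ip{r_i}{r_j}:&\Pi_{ij}, & \ip{r_i}{r_m}:&(\Pi_{ii}+\Pi_{im})/(n-2),\\[2pt]
\ip{r_i}{g_{jm}}:&\Pi_{ij}/(n-2), & \ip{g_{il}}{r_m}:&(\Pi_{ii}+\Pi_{il}+\Pi_{im})/n_*,\\[2pt]
\ip{g_{il}}{g_{jm}}:&\Pi_{ij}/n_*, & \ip{r_l}{r_m}:&\{\|\Pi(e_l+e_m)\|^2-\sum_{i\ne l,m}\Pi_{ii}\}/n_* .
\end{array}
\]
We have $\sum_{i,j}\Pi_{ij}^2=\tr\Pi=K-1\le n$, and the last coefficient is at most $K/n_*$ in absolute value. For $\ip{g_{il}}{g_{jm}}$, the squared coefficients sum to at most $cK/n^2$, and the second moment is $\tr\Gamma_g^2\le\|\Gamma_p\|_F^2$. For each of the other four types apart from $\ip{r_i}{r_j}$, they sum to at most $cK/n$, and the second moment is at most $\|C_p\|_F\|\Gamma_p\|_F$. So \eqref{eq:orth} bounds the first part of $\mathcal R^2$.

For the second part, put $q_{il}=h_{il}-r_i$, so that $\E[q_{il}q_{il}^\top]\preceq\Gamma_p$. Then
\[
\hat\kappa_{12}-\ip{r_1}{r_2}=\frac1{n-2}\sum_{l>2}\{\ip{r_1}{q_{2l}}+\ip{q_{1l}}{r_2}\}+\frac1{n_*}\sum_{\substack{l,m>2\\l\ne m}}\ip{q_{1l}}{q_{2m}} .
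\]
All the terms are canonical given $Y_1,Y_2$, and \eqref{eq:orth} gives the bound again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The leading term.} Apply Lemma~\ref{lem:inv} to $X_i=\Pi e_i\otimes r_i$. Then $\Sigma=\Pi\otimes C_p$ has the same nonzero eigenvalues as $I_{K-1}\otimes C_p$. Also $u_{ij}=b_{ij}\xi_{ij}$, where $b_{ij}=\Pi_{ij}/\sqrt{2(K-1)}$ and $\xi_{ij}=\ip{r_i}{r_j}/\sigma_p$. For an admissible sequence,
\[
d^2=\frac{\sum_i\Pi_{ii}^2}{K-1}\le\frac2K\sum_k\frac1{n_k}\to0,\qquad b^2\le\frac{\max_i\Pi_{ii}}{2(K-1)}\le d,\qquad \sum_{i\ne j}b_{ij}^2=\frac{1-d^2}2 .
\]
So (U) implies $U\Longrightarrow Q(\Sigma)$ uniformly-over-$p$. Moreover, $|T^\circ_{n,p}-U|\le\mathcal R/\sigma_p$. In case (II), Lemma~\ref{lem:proj} shows directly that $\mathcal R/\sigma_p\to0$ in probability uniformly in $p$.

\emph{The remainder in case (I).} Fix $\eta>0$. With $\Gamma(u)$ as in the proof of Theorem~\ref{thm:geo}, put $\theta_n=\|\Gamma(\eta/n)\|_F/(n\sigma_p)$. We claim that, for $x>0$,
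\begin{equation}\label{eq:rem}
\P(\mathcal R>x\sigma_p)\le2\eta+c(\theta_n+\theta_n^2)/x^2 .
\end{equation}
Let $A=A_{\eta/n}$. If $A$ has at most one point, then $\Gamma(\eta/n)=\Gamma_p$, and Lemma~\ref{lem:proj} gives \eqref{eq:rem}. Otherwise consider the antisymmetric kernel $h'(y,z)=s(y,z)\{1-\I_A(y)\I_A(z)\}$. Its second moment matrix is $\Gamma(\eta/n)$. Its projection is $r-\I_Ar_A$, whose covariance matrix is $\preceq4C_p$ by Lemma~\ref{lem:geo}(b). By Lemma~\ref{lem:geo}(a), with probability at least $1-2\eta$ no observation falls in $A$. On that event, $\mathcal R$ is the same for $h'$ as for $s$. Lemma~\ref{lem:proj} applied to $h'$ now gives \eqref{eq:rem}.

\emph{(i) implies (ii).} Only case (I) remains. Splitting at $\omega=n^{-1/2}$ gives
\[
\Gamma(\eta/n)\preceq(n/\eta)N(n^{-1/2})+\sqrt n\,N(1).
\]
Under (U), $\sup_p\varepsilon(t)\to0$ as $t\to0$. So Theorem~\ref{thm:geo} yields $\sup_p\theta_n\to0$ for each fixed $\eta$. By \eqref{eq:rem}, $\mathcal R/\sigma_p\to0$ in probability uniformly in $p$, and (ii) follows. Clearly (ii) implies (iii).

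\emph{(iii) implies (i).} Suppose that (U) fails. Then there is $\epsilon>0$ with $\sup_p\E[\xi_p^2\I(|\xi_p|>M)]>\epsilon$ for every $M$. For each integer $J$, choose $J$ designs from the given sequence, with total sizes $m_1\ge J$ and $m_{a+1}\ge2m_a$. Take $M$ so large that $M|b_{ij}|\ge J$ for every nonzero $b_{ij}$ in these designs. Then choose $p=p_J$ with $\E[\xi_p^2\I(|\xi_p|>M)]>\epsilon$. In each of the $J$ designs,
\begin{equation}\label{eq:contra}
\sum_{i\ne j}\E[u_{ij}^2\I(|u_{ij}|>J)]\ge\epsilon(1-d^2)/2 .
\end{equation}

We next select one of these designs in which the remainder is small. In case (II), any one will do. In case (I), take $\eta=J^{-1/4}$. Since $\sum_am_a^{-1}\I(\omega>\eta/m_a)\le2\omega/\eta$,
\[
\sum_{a=1}^Jm_a^{-1}\Gamma(\eta/m_a)\preceq2N(1)/\eta .
\]
Positive semidefinite matrices have nonnegative Frobenius inner products, so \eqref{eq:global} gives $\sum_a\theta_{m_a}^2\le(40/\eta)^2$. Some $m_a$ therefore has $\theta_{m_a}\le40J^{-1/4}$, and we select it.

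Along the selected designs and dimensions, $T^\circ_{n,p}-U\to0$ in probability as $J\to\infty$; in case (I) this follows from \eqref{eq:rem}. So (iii) gives $\dK(U,Q(\Sigma))\to0$, and \eqref{eq:contra} contradicts Lemma~\ref{lem:inv}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Take any sequence $p=p_n$, and divide the kernel by $\sqrt{\sigma_p}$, so that $\sigma_p=1$. We first show that, for each integer $q\ge2$,
\begin{equation}\label{eq:traces}
\tr\hat M^q-\tr C_p^q\to0\quad\text{in probability}.
\end{equation}
For Hilbert--Schmidt operators, telescoping gives
\begin{equation}\label{eq:lip}
|\tr A^q-\tr B^q|\le q\|A-B\|_F\max(\|A\|_F,\|B\|_F)^{q-1}.
\end{equation}
Let $M$ and $M_t$ have zero diagonals and off-diagonal entries $\xi_{ij}/n$ and $\xi_{ij}\I(|\xi_{ij}|\le t)/n$. Let $\mathcal K$ and $\mathcal K_t$ be the integral operators on $L^2(\nu_p)$ whose kernels are $\ip{r(x)}{r(y)}$ and its truncation at $t$. Then $\|\mathcal K\|_F=1$ and $\tr\mathcal K^q=\tr C_p^q$.

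The proof of Theorem~\ref{thm:main} gives $\|\hat M-M\|_F\le\mathcal R\to0$ in probability. Also $\E\|M\|_F^2\le1$, and
\[
\E\|M-M_t\|_F^2\le\|\mathcal K-\mathcal K_t\|_F^2=\E[\xi_p^2\I(|\xi_p|>t)],
\]
which is uniformly small for large $t$. For fixed $t$, $\tr M_t^q$ is an average over $q$-tuples of cyclic products bounded by $t^q$. Each tuple of distinct indices contributes mean $\tr\mathcal K_t^q$, and disjoint tuples are independent. Hence $\E(\tr M_t^q-\tr\mathcal K_t^q)^2\le c_{q,t}/n$. With \eqref{eq:lip}, this proves \eqref{eq:traces}.

Let $F$ be the distribution function of $Q(I_{K-1}\otimes C_p)$. Let $\hat F$ be the conditional distribution function of $\sum_j\hat\gamma_j(W_j-K+1)/\sqrt{2(K-1)}$. Both laws are centred. Their $q$th cumulants are $\beta_q\tr C_p^q$ and $\beta_q\tr\hat M^q$, where $\beta_q=2^{q/2-1}(q-1)!\,(K-1)^{1-q/2}$.

Any subsequence has a further one along which all cumulants of $F$ converge and \eqref{eq:traces} holds almost surely for all $q$. The limiting cumulants are at most $2^{q/2-1}(q-1)!$, so they determine a law. This law is continuous by the proof of Lemma~\ref{lem:equiv}. The method of moments and P\'olya's theorem give $\sup_x|\hat F(x)-F(x)|\to0$ in probability. Hence $F(\hat c_\alpha/\sqrt{2(K-1)})\to1-\alpha$ in probability. By Theorem~\ref{thm:main}, $F(T^\circ_{n,p})$ is asymptotically uniform on $(0,1)$, and the claim follows.
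\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
(a) Constants here depend only on $\kappa$. Scale so that $\tr\Omega=1$, and put $\theta=\|\Omega\|_F\le1$. Let $Z=(Y_1-Y_2)/(\varrho_1^2+\varrho_2^2)^{1/2}$ and $s=s(Y_1,Y_2)$, and form $Z',s'$ in the same way from $Y_3,Y_4$. Given the scales, $Z=\alpha V_1-\beta V_2$ with $\alpha^2+\beta^2=1$. Its conditional covariance matrix is $\Omega$, and $\kappa\alpha^4+\kappa\beta^4+4\alpha^2\beta^2\le\kappa$. So $Z$ also satisfies \eqref{eq:quad}. It follows that
\begin{gather*}
\E\ip Zv^4\le(1+\kappa)(v^\top\Omega v)^2,\qquad \E\|Z\|^4\le1+\kappa,\\
\E\ip Z{Z'}^4\le(1+\kappa)^2\theta^4,\qquad \P(\|Z\|^2<1/2)\le4\kappa\theta^2 .
\end{gather*}
H\"older's inequality applied to $\ip Zv^2=\ip sv\|Z\|\ip Zv$ gives $\Gamma_p\succeq\Omega/(1+\kappa)$.

Let $\zeta=\ip s{s'}/\theta$. On the event that $\|Z\|^2,\|Z'\|^2\ge1/2$, we have $|\zeta|\le2|\ip Z{Z'}|/\theta$, which is bounded in $L^4$. Since $s^\top\Omega s\le\theta$, the complement contributes at most $\theta^{-2}\{4\theta\cdot4\kappa\theta^2+(4\kappa\theta^2)^2\}\le c\theta$ to $\E\zeta^2$. The event $|\zeta|>M$ is empty unless $\theta<1/M$. Hence $\E[\zeta^2\I(|\zeta|>M)]\le c/M$ for $M\ge1$, and $\zeta^2$ is uniformly integrable.

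By \eqref{eq:global} and Lemma~\ref{lem:geo}(a), for every $t>0$,
\[
\frac\theta{1+\kappa}\le\|\Gamma_p\|_F\le\frac{20\sigma_p}t+\big\|\E[ss^\top\I(\omega\le t)]\big\|_F=\frac{20\sigma_p}t+\theta\,(\E[\zeta^2\I_E])^{1/2},
\]
for an event $E$ with $\P(E)\le16t^4$. A small $t$, depending only on $\kappa$, gives $\theta\le c\sigma_p$. Since $\xi_p$ has the law of $(\theta/\sigma_p)\E[\zeta\mid Y_1,Y_3]$, (U) follows.

(b) Write $Y_i=\varrho_iZ_i$ with $Z_i\sim N(0,I_p)$. The law of $\varrho_i$ has a density and does not depend on $p$. As $p\to\infty$, $\ip{Z_i}{Z_j}/p\to\I(i=j)$ in probability. So $S_{n,p}\to F(\varrho_1,\dots,\varrho_n)$ in probability, where $F$ is the statistic computed from the points $\varrho_ie_i\in\R^n$. The function $F$ is real analytic on $(0,\infty)^n$, and equals $(K-1)/2$ when all $\varrho_i$ agree. Similarly,
\[
\tr C_p\to\tau=\E\frac{\varrho_1^2}{\sqrt{(\varrho_1^2+\varrho_2^2)(\varrho_1^2+\varrho_3^2)}}<\E\frac{\varrho_1^2}{\varrho_1^2+\varrho_2^2}=\frac12 .
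\]
By analyticity, $F\notin\{0,(K-1)\tau\}$ almost surely. Since $C_p$ is a multiple of $I_p$, we have $\sigma_p\to0$, and so $|T_{n,p}|\to\infty$ in probability.

All normalized eigenvalues tend to $0$ uniformly, so the eigenvalue condition of \cite{CDG} holds. The conclusion there is uncentred: it compares $T_{n,p}+m_p$ with $Q(\Sigma_p)+m_p$, where $m_p=\sqrt{(K-1)p/2}$. The variable $T_{n,p}+m_p$ is bounded for each $n,p$, and tends to infinity in probability as $p\to\infty$. We can therefore choose $p_n$ inductively so that $T_{n,p_n}+m_{p_n}$ lies in $\bigcup_j[m_{p_j}-3,m_{p_j}+3]$ with probability at most $1/n$. Take a continuous $f$ with values in $[0,1]$, supported in this union and equal to $1$ within distance $2$ of each $m_{p_j}$. Since $\P(|Q(\Sigma_p)|\le2)\ge3/4$, this $f$ violates Definition~\ref{def}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{Sufficiency.} On $\mathcal M_p$, Lemma~\ref{lem:geo}(a) gives $\nu_p(A_{1/4})\le1/2$. Hence $\tr C_p\ge1/32$ and $\sigma_p\ge1/(32\sqrt p)$. Under $\mathrm H_0$, the variable $U$ in \eqref{eq:decomp} is the one in the proof of Theorem~\ref{thm:main}. Since $\|r\|\le1$ and $|\Pi_{ij}|\le c/n$, both $|u_{ij}|$ and $v_i^2$ are at most $c/(n\sigma_p)$. If $p=o(n^2)$, then $n\sigma_p\to\infty$, so $L\to0$ and $\dK(U,Q)\to0$. Lemma~\ref{lem:proj} and $\|\Gamma_p\|_F\le1$ give $T^\circ_{n,p}-U\to0$ in probability. If $p=o(n)$, then $n\sigma_p^2\to\infty$. As $a_p$ and $g$ are bounded, \eqref{eq:mom} then gives $T_{n,p}-U\to0$ in probability. All these limits are uniform over $\mathcal M_p$.

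\emph{Necessity in (b).} Suppose that $p\ge\epsilon n^2$ along a subsequence, and let $\nu_p$ be uniform on $\{e_1,\dots,e_p\}$. For large $n$, the observations are all distinct with probability at least $e^{-1/\epsilon}$. On that event $S^\circ_{n,p}=0$. Since $Q$ has no atoms, $\dK(T^\circ_{n,p},Q)\ge e^{-1/\epsilon}/2$.

\emph{Necessity in (a).} Suppose that $p\ge\epsilon n$ along a subsequence. By working in a subspace, we may take $p=\lfloor\epsilon n\rfloor$. Let $\nu_p$ put mass $1/2$ at the origin and spread mass $1/2$ uniformly over the unit sphere. Let $\beta$ be half the mean distance between two independent uniform points on the sphere, so that $\beta\to1/\sqrt2$. On the support, $r(x)=\gamma x$ with $\gamma=(1+\beta)/2$. Hence $\sigma_p\asymp n^{-1/2}$. By \eqref{eq:anull}, up to an additive constant,
\[
\E[a_p\mid Y_k=x]=(1-\lambda_k)\|r(x)\|^2+2(K-1)\lambda_k\,\E\ip{r(Y)}{s(Y,x)},\qquad Y\sim\nu_p .
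\]
Its value on the sphere exceeds its value at the origin by $(1-\lambda_k)\gamma^2-(K-1)\lambda_k\gamma(1-\beta)$. For the smallest group, $(K-1)\lambda_k\le1-\lambda_k$. This difference is then at least $(1-\lambda_k)\gamma(3\beta-1)/2$, which stays away from zero.

Let $\Lambda$ be the first-order Hoeffding component of $\bar a/(\sqrt2\|\Sigma_p\|_F)$. It is orthogonal to $U$, its fourth moment is bounded, and by the above its variance stays away from zero. The rest of $\bar a$ has $L^2$ norm $O(1/n)$, so \eqref{eq:decomp} and \eqref{eq:mom} give $T_{n,p}=U+\Lambda+o_{\P}(1)$. By the sufficiency part, both $U$ and $Q$ converge to $N(0,1)$. As $\E U^2\to1$, the variables $U^2$ are uniformly integrable, and hence so are $(U+\Lambda)^2$. Every limit law of $T_{n,p}$ therefore has second moment greater than $1$, and $\dK(T_{n,p},Q)$ does not tend to zero.
\end{proof}

\end{document}
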